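# A short convergence proof for local approximation MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approximation MCMC replaces an expensive model by local polynomial fits that are refined as the chain runs. The main theorem of Conrad, Davis, Marzouk, Pillai, and Smith [5] states that, on a compact parameter space, the law of the chain converges to the exact posterior in Wasserstein distance. We give a short, self-contained proof based on a one-step estimate for test functions. Under the hypotheses printed in [5], the argument gives the stronger conclusion of convergence in total variation, for one chain or for several chains sharing their model evaluations. It also treats proposals built from the fit. When the proposal density is continuous in its arguments, neither of the two Wasserstein hypotheses of [5] is needed.

## 1. Introduction

Markov chain Monte Carlo (MCMC) ordinarily evaluates the posterior density at every step, which is costly when each evaluation requires a numerical simulation. Conrad et al. [6] proposed storing past evaluations, fitting a polynomial to the nearest of them, and occasionally enlarging the stored set. The subsequent paper [5] lets parallel chains share this set and lets the proposal use the fit. Its general convergence result, [5, Theorem 2], is the subject of this note.

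The difficulty is that refinement takes place after the proposal has been seen, so a step of the algorithm is not a draw from a Metropolis–Hastings kernel chosen beforehand. General results on adaptive MCMC [2, 8, 11] therefore do not apply directly. The later analysis in [7] concerns a different algorithm, which refines only near the current state. The proof in [5] couples the algorithm to two exact chains and joins the couplings by the gluing lemma. It then iterates a Wasserstein bound that grows exponentially over a block of steps, and balances the block length against several error parameters. The fact that the stored points fill the space is imported from [6].

We instead show that, for an exact Metropolis–Hastings kernel $K$ and every continuous $g$,

$$
\mathbb E\,g(X_{t+1})-\mathbb E\,Kg(X_t)\longrightarrow 0. \tag{1.1}
$$

Applying this to $g,Kg,K^2g,\dots$ finishes the proof, since $K^jg$ tends uniformly to the posterior mean of $g$. No auxiliary chain or Lipschitz constant for $K$ is involved. To prove (1.1), we observe that the test which ends one step also certifies the fit with which the next step begins. The first proposal of each step thus has nearly the right density, and the last proposal is close to the first.

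The tools are classical. Combining Doeblin's contraction with a telescoping sum is standard in perturbation theory [10, 12]. Passing to a limiting kernel through continuous test functions appears in [1, 9], [8, Theorem 2.11], and [13, Theorem 2]. Our interpolation estimate is the usual Lagrange–Taylor argument [3, 4], and the idea of filling the space by random refinement comes from [6]. We prove each of these in the form needed.

Section 2 recalls the algorithm. Section 3 treats fixed proposals and parallel chains, and Section 4 treats proposals built from the fit. Appendix A contains the proofs. Appendix B, which the proofs do not use, gives two examples marking the limits of the results.

## 2. Review of the algorithm

Let the posterior on $\Theta\subset\mathbb R^d$ have density

$$
\pi(\theta)\propto p_\infty(\theta):=w(\theta,f(\theta)),
$$

where $f$, with values in $\mathbb R^n$, is the function to be approximated. In the theorems of [5], $f$ is the log-posterior and $w(\theta,v)=e^v$. One may also take $f$ to be the forward model.

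Put $N=(d+1)(d+2)/2$. For a finite set $\mathcal S\subset\Theta$ of at least $N$ points, let $R(\theta,\mathcal S)$ be the distance from $\theta$ to its $N$th nearest point in $\mathcal S$, and let

$$
\rho(\mathcal S)=\max_{\theta\in\Theta}R(\theta,\mathcal S).
$$

If $\rho(\mathcal S)<\epsilon$, then $\mathcal S$ is an $\epsilon$-cover of $\Theta$.

The *fit* $m_{\theta,\mathcal S}$ is the polynomial of degree at most two that interpolates $f$ at these $N$ points. Ties and singular configurations are settled by a fixed measurable rule. Fix $\lambda<\infty$. We call $\mathcal S$ *poised at* $\theta$ if the quadratic Lagrange polynomials of the $N$ points exist and are bounded in absolute value by $\lambda$ on the ball of radius $R(\theta,\mathcal S)$ about $\theta$ [4, Chapter 3].

Given a fit $m$, the proposal is $r(\theta,z,m)$ with $z\sim\mathcal N(0,I)$, and its density is $q(\theta,\cdot\mid m)$. Write $r_{\mathcal S}(\theta,z)$ and $q_{\mathcal S}(\theta,\cdot)$ for these objects when $m=m_{\theta,\mathcal S}$. Set

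$$
p_{\mathcal S}(\theta)=w(\theta,m_{\theta,\mathcal S}(\theta)),\qquad
\alpha_{\mathcal S}(x,y)=\min\left\{1,\frac{p_{\mathcal S}(y)\,q_{\mathcal S}(y,x)}{p_{\mathcal S}(x)\,q_{\mathcal S}(x,y)}\right\}.
$$

A proposal outside $\Theta$ has acceptance probability zero and is neither tested nor stored.

**Algorithm 1** (One step, from $(X_t,\mathcal S_t)$).

1. Set $\mathcal S\leftarrow\mathcal S_t$ and draw $z_t\sim\mathcal N(0,I)$.
2. Set $Y\leftarrow r_{\mathcal S}(X_t,z_t)$.
3. With probability $\beta$, insert into $\mathcal S$ one of $X_t$ and $Y$, chosen by a fair coin, and return to line 2.
4. If $\mathcal S$ is not poised at $Y$ or at $X_t$, or if some further rule requests refinement at one of them, insert such a point and return to line 2.
5. Set $\mathcal S_{t+1}=\mathcal S$. Set $X_{t+1}=Y$ with probability $\alpha_{\mathcal S}(X_t,Y)$, and $X_{t+1}=X_t$ otherwise.

With cross-validation as the further rule, this is the algorithm of [5] as modified by its Definition 3.1. Each execution of line 2 begins a *pass*.

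We also allow finitely many *additional points* of $\Theta$, chosen in any way from the history, to be inserted before a pass. If $r$ depends on $m$, the first pass of each step is excepted. These points may come from other chains or from a routine that restores poisedness. Such a routine may be needed for a step to end, since inserting the same point twice does not improve its neighborhood.

**Definition 2.1** (Standing assumptions).

1. $\Theta$ is compact. We take it to be the support of $\pi$, so an open ball that meets $\Theta$ meets it in positive volume.
2. $f$ is $C^3$ on a neighborhood of $\Theta$, and $w$ is continuous and positive.
3. $\beta>0$ is constant, and every random draw is independent of all that precedes it.
4. Every step ends almost surely, as is presupposed in [5].

Denote the first and last proposals of step $t$, and their acceptance probabilities, by

$$
Y_t^0=r_{\mathcal S_t}(X_t,z_t),\qquad A_t^0=\alpha_{\mathcal S_t}(X_t,Y_t^0),
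$$

$$
Y_t=r_{\mathcal S_{t+1}}(X_t,z_t),\qquad A_t=\alpha_{\mathcal S_{t+1}}(X_t,Y_t).
$$

Given the history before $z_t$ is drawn, $Y_t^0$ has density $q_{\mathcal S_t}(X_t,\cdot)$. Line 5 is reached only when the tests in line 4 are passed, so

$$
\mathcal S_{t+1}\text{ is poised at }X_t,\text{ at }Y_t\text{ if }Y_t\in\Theta,\text{ and hence at }X_{t+1}. \tag{2.1}
$$

Finally, let $\mathcal L(X)$ be the law of $X$. Let $W(\mu,\nu)$ be the infimum of $\mathbb E\|X-Y\|$ over couplings of $\mu$ and $\nu$; this is the distance denoted $W_2$ in [5]. On a compact metric space, convergence in $W$ is equivalent to weak convergence [14, Theorem 6.9].

## 3. Fixed proposals and parallel chains

We begin with proposals that make no use of the fit.

**Theorem 1** (Convergence with a fixed proposal). *Let the assumptions of Definition 2.1 hold. Suppose that $r$ and $q$ do not depend on $m$, and that $q$ is bounded away from zero on $\Theta\times\Theta$. Then*

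$$
\lim_{t\to\infty}\|\mathcal L(X_t)-\pi\|_{\mathrm{TV}}=0.
$$

When several chains share their evaluations, each one sees the contributions of the others as additional points. Theorem 1 therefore applies to every chain, which gives [5, Theorem 1]. It also contains [5, Theorem 2] as printed; see Remark 4.2.

## 4. Proposals built from the approximation

### 4.1. The Langevin proposal

The motivating example in [5] is the simplified manifold Metropolis-adjusted Langevin algorithm (mMALA). For a step size $\tau>0$ and a positive definite mass matrix $M(\theta,m)$, it uses

$$
r(\theta,z,m)=\theta+\frac{\tau}{2}M(\theta,m)\,\nabla_\theta\big[\log w(\theta,m(\theta))\big]+\big(\tau M(\theta,m)\big)^{1/2}z. \tag{4.1}
$$

The matrix may be a prescribed function of $\theta$, or it may be computed from derivatives of the fit. Refinement can now move the proposal, so $Y_t$ need not equal $Y_t^0$.

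### 4.2. Convergence analysis

Let $K_{\mathcal S}$ be the transition kernel obtained by freezing $\mathcal S$. Let $K_\infty$ be the Metropolis–Hastings kernel that uses the exact model, with proposal density $q_\infty$.

**Definition 4.1** (Assumptions on the proposal).

1. For all $\delta,\varphi>0$ there is $\epsilon>0$ such that
$$
\|r_{\mathcal S}(\theta,z)-r_{\mathcal S'}(\theta,z)\|\le\delta
$$
whenever $\|z\|\le\varphi$, both sets are poised at $\theta$, and $\rho(\mathcal S),\rho(\mathcal S')<\epsilon$.

2. At least one of the following holds.

   **(a)** The density $q(\theta,y\mid m)$ is continuous in $(\theta,y,m)$ and positive for $y\in\Theta$. Here $y$ ranges over $\Theta$ if proposals cannot leave $\Theta$. Otherwise it ranges over $\mathbb R^d$, and $\partial\Theta$ has volume zero.

   **(b)** The densities $q_{\mathcal S}$ and $q_\infty$ have a common positive lower bound on $\Theta\times\Theta$. The map $\theta\mapsto K_\infty(\theta,\cdot)$ is continuous in $W$, and $\sup_\theta W(K_{\mathcal S}(\theta,\cdot),K_\infty(\theta,\cdot))\to0$ as $\rho(\mathcal S)\to0$. Finally,
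$$
A_t-A_t^0\to0\quad\text{in probability.} \tag{4.2}
$$

**Theorem 2** (Convergence with a general proposal). *Under the assumptions of Definitions 2.1 and 4.1,*

$$
\lim_{t\to\infty}W(\mathcal L(X_t),\pi)=0.
$$

**Remark 4.2** (Comparison with [5, Theorem 2]). That theorem has four hypotheses:

- (i) $K_{\mathcal S}$ is uniformly close to $K_\infty$ in $W$ for all sufficiently fine covers $\mathcal S$.
- (ii) $K_\infty$ satisfies a Lipschitz condition in $W$.
- (iii) Item 1 above holds for all $\epsilon$-covers, poised or not.
- (iv) The conditions of [5, Definition 3.1] hold. In particular, the proposal does not depend on the model and has a smooth density bounded away from zero.

Because of (iv), the theorem as printed follows from Theorem 1, with a stronger conclusion and without (i)–(iii).

In [5] the theorem is also applied to model-dependent proposals, so the independence clause in (iv) is evidently meant to be dropped. If smoothness then refers to all arguments of $q$, case (a) applies, and (i) and (ii) are unnecessary.

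If smoothness refers only to $y$, the hypotheses do not control the effect of refinement on the acceptance probability. The one-step coupling inequality in [5, Appendix B] passes from closeness of the two proposals to closeness of the two outputs, which takes (4.2) for granted. With (4.2) made explicit, case (b) applies. Without it, the conclusion can fail for Algorithm 1 with additional points, as Example B.1 shows.

For mMALA, case (a) requires no estimates on transition kernels.

**Theorem 3** (Convergence of approximate mMALA). *Let the assumptions of Definition 2.1 hold with $\Theta=[0,1]^d$, and use the proposal (4.1). If $w$ is $C^1$ and $M$ is continuous and positive definite, then $W(\mathcal L(X_t),\pi)\to0$.*

**Remark 4.3** (Total variation). The mMALA application in [5, Theorem 3] is stated in total variation. Its proof checks the hypotheses of the Wasserstein theorem, and a remark there suggests a one-shot coupling for the stronger conclusion. We do not prove that strengthening. It is false when the additional points are unrestricted; see Example B.2.

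## 5. Conclusions

On a compact space, convergence of local approximation MCMC rests on three elementary facts. Poised fits are close to Taylor polynomials, random refinement fills the space, and the exact kernel contracts oscillation. A one-step identity connects them. The cross-validation rule and the positions of additional points play no part in the argument.

## Appendix A. Proofs of the main results

Test functions $g$ are measurable, map $\Theta$ to $[0,1]$, and are set to zero outside $\Theta$. We write $\rho_t=\rho(\mathcal S_t)$, which is nonincreasing, and $|B|$ for the volume of $B$. Let $T_\theta$ be the quadratic Taylor polynomial of $f$ at $\theta$, and put

$$
q_*(\theta,y)=q(\theta,y\mid T_\theta).
$$

Fix any norm on the finite-dimensional space of fits.

**Lemma A.1** (Poised fits are accurate). *There is a constant $C$ such that $\|m_{\theta,\mathcal S}-T_\theta\|\le C\rho(\mathcal S)$ whenever $\mathcal S$ is poised at $\theta$. In particular, all such fits lie in one compact set.*

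*In the setting of Theorem 1 or of case (a), there is also a bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that for these $\theta,\mathcal S$ and all $y\in\Theta$,*

$$
\left|\log\frac{p_{\mathcal S}(\theta)}{p_\infty(\theta)}\right|+\left|\log\frac{q_{\mathcal S}(\theta,y)}{q_*(\theta,y)}\right|\le\omega(\rho(\mathcal S)). \tag{A.1}
$$

*Proof.* After multiplying by a cutoff equal to one near $\Theta$, we may assume that $f$ is $C^3$ on $\mathbb R^d$ with compact support. Let $s_i$ be the interpolation points, $L_i$ their Lagrange polynomials, and $R=R(\theta,\mathcal S)$. Interpolation reproduces $T_\theta$, so

$$
m_{\theta,\mathcal S}-T_\theta=\sum_{i=1}^N\big(f(s_i)-T_\theta(s_i)\big)L_i .
$$

By Taylor's theorem and poisedness, the quadratic $v\mapsto(m_{\theta,\mathcal S}-T_\theta)(\theta+Rv)$ is $O(R^3)$ on the unit ball, uniformly in $\theta$ and $\mathcal S$. Its coefficients are therefore $O(R^3)$. Thus the derivatives of $m_{\theta,\mathcal S}-T_\theta$ of order $j\le2$ at $\theta$ are $O(R^{3-j})$. Since $\theta$ and $R$ are bounded, the first claim follows.

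Inequality (A.1) now follows from uniform continuity on compact sets of $\log w(\theta,m(\theta))$ and, in case (a), of $\log q(\theta,y\mid m)$. In the setting of Theorem 1, its second term is zero. ∎

**Lemma A.2** (Refinement fills the space). *In the setting of Theorem 1 or Theorem 2, $\rho_t\to0$ almost surely.*

*Proof.* There is $c>0$ with $q_{\mathcal S_t}(X_t,\cdot)\ge c$ on $\Theta$ for all $t\ge1$. In case (a) this follows from (2.1) and (A.1), and otherwise it is assumed.

Let $B$ be an open ball meeting $\Theta$. Whatever the history, the first pass of step $t\ge1$ proposes a point of $B\cap\Theta$ and stores it with probability at least $\beta c|B\cap\Theta|/2>0$. So $B$ almost surely receives a point. Using balls with rational centers and radii, we find that $\bigcup_t\mathcal S_t$ is almost surely dense in $\Theta$.

Since $\Theta$ has no isolated points, $R(\theta,\mathcal S_t)$ then decreases to zero for every $\theta\in\Theta$. These functions of $\theta$ are continuous, so the convergence is uniform by Dini's theorem. ∎

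**Lemma A.3** (One step suffices). *Let $K$ be a Metropolis–Hastings kernel for $\pi$ whose proposal density is bounded away from zero on $\Theta\times\Theta$. Put*

$$
\Delta_t(g)=\mathbb E\,g(X_{t+1})-\mathbb E\,Kg(X_t).
$$

1. *If $\sup_g|\Delta_t(g)|\to0$, then $\mathcal L(X_t)\to\pi$ in total variation.*
2. *If $Kg$ is continuous and $\Delta_t(g)\to0$ for every continuous $g$, then $\mathcal L(X_t)\to\pi$ weakly.*

*Proof.* Let $\bar q$ be the proposal density. Since $\pi$ is bounded, accepted moves from $x$ have density

$$
\pi(y)\min\left\{\frac{\bar q(x,y)}{\pi(y)},\frac{\bar q(y,x)}{\pi(x)}\right\}\ge\kappa\,\pi(y)
$$

for some $\kappa\in(0,1)$. Thus $K(x,\cdot)-\kappa\pi$ is a nonnegative measure of mass $1-\kappa$, and $K$ contracts $\sup g-\inf g$ by the factor $1-\kappa$. As $\pi$ is invariant, $|K^jg-\pi(g)|\le(1-\kappa)^j$. Telescoping gives

$$
|\mathbb E\,g(X_{t+j})-\pi(g)|\le(1-\kappa)^j+\sum_{i=0}^{j-1}\big|\Delta_{t+j-1-i}(K^ig)\big| .
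$$

Let $t\to\infty$ and then $j\to\infty$, first taking the supremum over $g$ for part 1. ∎

**The one-step estimate.** Consider the setting of Theorem 1 or of case (a). Let $K$ be the Metropolis–Hastings kernel for $\pi$ with proposal $q_*$, and let $\alpha_*$ be its acceptance probability. Put $G(x,y)=\alpha_*(x,y)(g(y)-g(x))$. Then $|G|\le1$, $G$ vanishes for $y\notin\Theta$, and

$$
Kg(x)-g(x)=\int_\Theta G(x,y)\,q_*(x,y)\,dy. \tag{A.2}
$$

Let $t\ge1$ and $\omega_t=\omega(\rho_t)$. The function $s\mapsto\min\{1,e^s\}$ is 1-Lipschitz, so (2.1) and (A.1) give $|A_t-\alpha_*(X_t,Y_t)|\le2\omega_t$. Since $\mathbb E[g(X_{t+1})-g(X_t)]=\mathbb E[A_t(g(Y_t)-g(X_t))]$, we have

$$
\big|\mathbb E[g(X_{t+1})-g(X_t)]-\mathbb E\,G(X_t,Y_t)\big|\le2\,\mathbb E\,\omega_t .
$$

By (2.1) for the previous step, $\mathcal S_t$ is poised at $X_t$. On $\Theta$, the conditional density of $Y_t^0$ is therefore within a factor $e^{\pm\omega_t}$ of $q_*(X_t,\cdot)$. By (A.2),

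$$
\big|\mathbb E\,G(X_t,Y_t^0)-\mathbb E[Kg(X_t)-g(X_t)]\big|\le\mathbb E[e^{\omega_t}-1].
$$

Both bounds tend to zero by Lemma A.2 and bounded convergence. Hence

$$
\Delta_t(g)=\mathbb E\big[G(X_t,Y_t)-G(X_t,Y_t^0)\big]+o(1),\quad\text{uniformly in }g. \tag{A.3}
$$

**Proof of Theorem 1.** Here $Y_t=Y_t^0$, so the expectation in (A.3) vanishes. Apply part 1 of Lemma A.3. ∎

**Proof of Theorem 2.** For $t\ge1$, both $\mathcal S_t$ and $\mathcal S_{t+1}$ are poised at $X_t$. Item 1 of Definition 4.1 gives

$$
\mathbb P[\|Y_t-Y_t^0\|>\delta]\le\mathbb P[\|z_t\|>\varphi]+\mathbb P[\rho_t\ge\epsilon].
$$

Letting $t\to\infty$ and then $\varphi\to\infty$ shows that $Y_t-Y_t^0\to0$ in probability. Fix a continuous $g$. It remains to check the two conditions in part 2 of Lemma A.3.

*Case (a).* The functions $G$ and $q_*$ are uniformly continuous on $\Theta\times\Theta$, so $Kg$ is continuous by (A.2). The expectation in (A.3) tends to zero as well, provided that the probability that exactly one of $Y_t,Y_t^0$ lies in $\Theta$ tends to zero.

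This last point arises only if proposals can leave $\Theta$. On that event, either $\|Y_t-Y_t^0\|>\delta$ or $Y_t^0$ lies within $\delta$ of $\partial\Theta$. Poised fits lie in a compact set, so the density of $Y_t^0$ is bounded near $\partial\Theta$, uniformly in $t\ge1$. The volume of the $\delta$-neighborhood of $\partial\Theta$ tends to $|\partial\Theta|=0$ as $\delta\to0$, which proves the claim.

*Case (b).* Take $K=K_\infty$. We have

$$
\begin{aligned}
\big|\mathbb E\,g(X_{t+1})-\mathbb E\,K_{\mathcal S_t}g(X_t)\big|
&=\big|\mathbb E\big[A_t(g(Y_t)-g(X_t))-A_t^0(g(Y_t^0)-g(X_t))\big]\big|\\
&\le\mathbb E|A_t-A_t^0|+\mathbb E\big[\min\{A_t,A_t^0\}\,|g(Y_t)-g(Y_t^0)|\big].
\end{aligned}
$$

The minimum vanishes unless both proposals lie in $\Theta$. The bound therefore tends to zero by (4.2) and uniform continuity of $g$.

For Lipschitz $g$, the two kernel assumptions and Lemma A.2 show that $K_\infty g$ is continuous and that $\|K_{\mathcal S_t}g-K_\infty g\|_\infty\to0$ almost surely. Both statements pass to continuous $g$ by uniform approximation. Hence $\Delta_t(g)\to0$. ∎

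**Proof of Theorem 3.** The Gaussian density of (4.1) is positive and continuous in $(\theta,y,m)$, and the boundary of the cube has volume zero, so (a) holds. The map $r$ is uniformly continuous on compact sets, so item 1 of Definition 4.1 follows from the first claim of Lemma A.1. Apply Theorem 2. ∎

## Appendix B. Two examples

Both examples choose the additional points adversarially, and they make no claim about any routine used in practice.

Take $\Theta=[0,1]$, $f(\theta)=\theta^3$, $w(\theta,v)=e^v$, $\lambda\ge1$, and $\beta<1$. If $s_1,s_2,s_3$ are the nearest stored points to $\theta$ and $m=m_{\theta,\mathcal S}$, then

$$
f(u)-m(u)=(u-s_1)(u-s_2)(u-s_3).
$$

Thus $m(\theta)=f(\theta)$ exactly when $\theta\in\mathcal S$. Also, $|m(\theta)-f(\theta)|\le\rho(\mathcal S)^3$, and $a:=m'(\theta)-f'(\theta)$ satisfies $|a|\le3\rho(\mathcal S)^2$.

A *stencil of radius $h$ at* $\theta\in(0,1)$ is the set $\{\theta-h,\theta,\theta+h\}$, with $h$ so small that these points lie in $\Theta$ and become the three nearest to $\theta$. Inserting it makes $\mathcal S$ poised at $\theta$ and gives $a=h^2$. In both examples, the further rule in line 4 requests refinement in the first pass only.

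**Example B.1** (Condition (4.2) cannot be deleted from case (b)). For $0<a<1/2$, let $b_a$ be a smooth probability density on $[0,1]$ that is supported within distance $a$ of the fractional part of $1/a$ and is at least $3/a$ at that point. Set

$$
q(\theta,\cdot\mid m)=
\begin{cases}
1-a+a\,b_a,&\text{if }m(\theta)=f(\theta)\text{ and }0<a<1/2,\\
1,&\text{otherwise.}
\end{cases}
$$

Let $r$ be the corresponding quantile function evaluated at $\Phi(z)$, where $\Phi$ is the standard normal distribution function.

These densities are smooth and at least $1/2$. Moreover, $|r_{\mathcal S}(\theta,z)-\Phi(z)|\le3\rho(\mathcal S)^2$, and $\rho(\mathcal S)=O(\epsilon)$ for every $\epsilon$-cover. This gives (iii) of Remark 4.2. The kernel $K_\infty$ has a uniform proposal and a Lipschitz acceptance probability, which gives (ii). For almost every $y$, accepted moves of $K_{\mathcal S}$ have density $\min\{q_{\mathcal S}(x,y),p_{\mathcal S}(y)/p_{\mathcal S}(x)\}$. Uniformly in $x$, this is within $O(\rho(\mathcal S)^2)$ in $L^1$ of the corresponding density for $K_\infty$, which gives (i).

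Start in $(0,1)$, and insert two stencils after every refinement in step $t$.

- The first is at $x=X_t$, with radius $h<1/(t+2)$ and $h^{-2}$ an integer. Since $\Phi(z_t)\notin\{0,x\}$ almost surely, we can take $h$ so small that the resulting proposal $y$ lies outside $[0,h^2]\cup[x-h,x+h]$. Then $q_{\mathcal S}(x,y)\le1$.
- The second is at $y$ and avoids $[x-h,x+h]$. Its radius $k<1/2$ is chosen so that $k^{-2}$ has fractional part $x$. Then $q_{\mathcal S}(y,x)\ge3$.

Both poisedness tests now succeed, so the next pass ends the step with probability $1-\beta$. Since $p_\infty(x)/p_\infty(y)\le e<3$, the final proposal is always accepted. Hence $|X_{t+1}-\Phi(z_t)|\to0$, and $\mathcal L(X_t)$ converges to the uniform distribution rather than to $\pi$.

**Example B.2** (Total variation can fail in Theorem 3). Use (4.1) with $M=1$, and start at a rational point of $(0,1)$. A stencil of radius $h$ at $x=X_t$ yields the proposal

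$$
y=x+\tfrac{\tau}{2}(3x^2+h^2)+\sqrt\tau\,z_t.
$$

After each refinement, insert such a stencil, choosing $h$ so that $y$ is rational and lies outside $\{0,1\}\cup[x-h,x+h]$. This is almost surely possible. If $y\in\Theta$, also insert a stencil at $y$ that avoids $[x-h,x+h]$. Every $X_t$ is then rational, so $\|\mathcal L(X_t)-\pi\|_{\mathrm{TV}}=1$ for all $t$.
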